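# The Price of Exact Tours for Andrews Plots

Claude

*Autonomous unpublished manuscript*

**Abstract.** A 3D Andrews plot sends each point of a $d$-dimensional dataset to a closed plane curve. Ideally the map is an isotropic isometry, its curves are as smooth as possible, and each of its time slices is a scaled orthogonal projection (the "tour" property). Strawn found the smoothest isotropic isometries and selected one that is a tour up to an error $O(d^{-1/2})$, leaving open the problem with the tour constraint. We remove this error at the cost of a factor $1+O(d^{-8/5})$ in the mean quadratic variation, for every dataset, and we prove that the exponent $8/5$ is optimal. We also determine the tradeoff between smoothness and tour error, both in the worst case and for each dataset with regularly decaying spectrum. The same rates hold for curves in any fixed dimension $m\ge2$.

## 1 Introduction

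A matrix-valued function $\Phi(t)\in\mathbb R^{2\times d}$ displays a dataset in two ways. Fixing a data point $x$ gives a curve $t\mapsto\Phi(t)x$, and fixing a time $t$ gives a scatterplot of the whole dataset. The curves preserve distances when the entries of $\Phi$ are orthonormal functions. The scatterplots are scaled orthogonal projections when $\Phi(t)\Phi(t)^T=dI_2$.

Strawn [8] asked for the smoothest $\Phi$ with both properties, and solved the problem with the second property dropped. For generic data, none of the resulting minimizers has the second property. This paper treats the problem with both constraints.

**Contributions.**

1. We determine the order of the worst-case loss of smoothness caused by an exact or approximate tour constraint (Theorem 1). One explicit map, applied to principal component scores, attains this order for all datasets.
2. For every dataset with regularly decaying spectrum, we give a formula for the loss that is correct up to constant factors (Theorem 2).
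3. We give a quantitative form of Strawn's characterization of the unconstrained minimizers (Proposition 4).

**Organization of this paper.** Section 2 reviews earlier work and fixes notation, and Section 3 states the results. Section 4 proves the lower bounds. Section 5 constructs the tours that match them. Section 6 lists open questions.

## 2 Background and preliminaries

### 2.1 Andrews plots and tours

**Andrews plots.** Andrews [1] represented data points isometrically by trigonometric polynomials. Strawn [8, Theorem 1] characterized the smoothest isotropic isometries into plane curves. Rimerman and Strawn [6] treated scalar plots and more general quadratic objectives. Neither minimization includes a constraint on time slices.

**Tours.** Asimov [2] introduced tours as movies of orthogonal projections. The plane curves of Wegman and Shen [10] form a tour but not an isotropic isometry. Using quadratic phases, Strawn [8, Theorem 2] obtained a smoothest isotropic isometry with
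$$\|d^{-1}\Phi(t)\Phi(t)^T-I_2\|_{\rm op}\le \frac4{\sqrt d}+\frac3{2d}+\frac1{d^2},$$
and observed that no choice of phases improves the order $d^{-1/2}$.

**Design curves.** The analogous problem with one row and equal weights is closely related to finding short spherical 2-design curves, studied by King and Mixon [5].

**Flat polynomials.** Write $e_n(t)=e^{2\pi\mathrm int}$. We use two published results.

- (Rudin–Shapiro [7].) There are signs $r_0,r_1,\dots$ with $\|\sum_{u<n}r_ue_u\|_\infty\le5\sqrt n$ for every $n$.
- (Kahane [4].) There are unimodular $a_{n,1},\dots,a_{n,n}$ with $\|\sum_ka_{n,k}e_k\|_\infty=(1+o(1))\sqrt n$ as $n\to\infty$.

### 2.2 Isometry, smoothness and the tour property

Fix a target dimension $m\ge2$; the setting of [8] is $m=2$. Let $\mathcal H$ be the real Sobolev space $H^1(\mathbb R/\mathbb Z)$. Put $\mathsf c_n=\sqrt2\operatorname{Re}e_n$ and $\mathsf s_n=\sqrt2\operatorname{Im}e_n$. Unmarked norms are Euclidean or Frobenius norms.

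**Isotropic isometries.** We call $\Phi=(\phi_{jk})\in\mathcal H^{m\times d}$ *admissible* if its $md$ entries have mean zero and are orthonormal in $L^2([0,1])$. These are the constraints of [8].

**Mean quadratic variation.** For $X=(x_1\ \cdots\ x_N)\in\mathbb R^{d\times N}$, set
$$\operatorname{MQV}(\Phi;X)=\frac1N\sum_{i=1}^N\int_0^1\|\Phi'(t)x_i\|^2\,dt.$$

**Tour defect.** The *defect* of $\Phi$ is $\max_t\|d^{-1}\Phi(t)\Phi(t)^T-I_m\|_{\rm op}$. An admissible map with defect zero is an *exact tour*.

Let $\lambda_1\ge\dots\ge\lambda_d\ge0$ be the eigenvalues of $XX^T/N$. Put $\lambda_{d+1}=0$ and $\mu_s=\lambda_s-\lambda_{s+1}$. Right multiplication by an orthogonal matrix preserves admissibility and defect. We therefore work in principal component coordinates, where $XX^T/N=\operatorname{diag}(\lambda_k)$.

### 2.3 Summary of main results

The exponent $8/5$ comes from two ways of cancelling an unwanted frequency of $\Phi\Phi^T$. Frequencies above $K$ can be cancelled by exchanging frequencies between neighboring columns, at relative cost $K^{-2}$. Frequencies below $K$ can be cancelled by a small rotation spread over the last half of the columns, at relative cost $K^3/d^4$. These costs balance at $K=d^{4/5}$. Section 5 carries out both cancellations exactly, and Section 4 shows that no admissible map improves on them by more than a constant factor.

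## 3 Main results

Define
$$V_\delta(X)=\inf\{\operatorname{MQV}(\Phi;X):\Phi\text{ admissible with defect at most }\delta\}.$$
For $m=2$, $V_\infty$ is the value of the program solved in [8], and $V_0$ is the value of the program left open there. Set $\kappa_2=1$ and $\kappa_m=1/m$ for $m\ge3$. Constants in $\lesssim$ and $\asymp$ depend only on $m$ and, where they occur, the parameters $\kappa,\alpha,\beta$.

**Theorem 1.** *Let $m\ge2$ and $d>2m$.*

*(a) If $0<\kappa<\kappa_m$ and $0\le\delta\le\kappa/\sqrt d$, then*
$$\sup_{X\ne0}\frac{V_\delta(X)}{V_\infty(X)}-1\asymp\min\{d^{-8/5},(\delta d)^{-4}\}.$$
*For exact tours ($\delta=0$), the right side is $d^{-8/5}$. In principal component coordinates, a single trigonometric polynomial $\Phi$, depending only on $m,d,\delta$, achieves the upper bound for all $X$.*

*(b) There is $C_m$ such that $V_\delta(X)=V_\infty(X)$ for all $X$ whenever $\delta\ge C_m/\sqrt d$. For $m=2$, any constant greater than $1$ works once $d$ is large enough.*

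Part (b) follows readily from the flat polynomials of Section 2.1. It shows that the constant $\kappa_2=1$ in part (a) cannot be increased.

**Definition.** Let $0<\alpha\le\beta$. The dataset $X$ is *$(\alpha,\beta)$-regular* if $\lambda_d>0$, the sequence $k^\alpha\lambda_k$ is non-increasing, and the sequence $k^\beta\lambda_k$ is non-decreasing on $1\le k\le d$.

**Theorem 2.** *Let $m,d,\kappa,\delta$ be as in Theorem 1(a). Every $(\alpha,\beta)$-regular $X$ satisfies*
$$V_\delta(X)-V_\infty(X)\asymp\sum_{\delta^2d^2<k\le d}\min\Big\{\lambda_k,\frac{k^2\lambda_d}{d}\Big\}.$$

For $\lambda_k=k^{-\alpha}$, the two terms in the minimum agree at $k=d^{(\alpha+1)/(\alpha+2)}$. Splitting the sum there gives the following.

**Corollary 3.** *If $\lambda_k=k^{-\alpha}$, then*
$$V_0(X)-V_\infty(X)\asymp\begin{cases}d^{1-\alpha},&0<\alpha<1,\\ \log d,&\alpha=1,\\ d^{-(\alpha^2-1)/(\alpha+2)},&\alpha>1.\end{cases}$$

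Now let $m=2$. Strawn's set $\mathcal S^{2,d}(X)$ consists of the maps with the following property: for each maximal interval $I$ on which $\lambda_k$ is constant, the entries of the columns in $I$ form an orthonormal basis of $\operatorname{span}\{\mathsf c_n,\mathsf s_n:n\in I\}$. For data of full rank, [8, Theorem 1] identifies this set with the set of minimizers.

**Proposition 4.** *If $m=2$ and $\lambda_d>0$, every admissible $\Phi$ satisfies*
$$\operatorname{MQV}(\Phi;X)-V_\infty(X)\ge\pi^2\Big(\min_{s:\,\mu_s>0}(2s+1)\mu_s\Big)\operatorname{dist}_{L^2}\big(\Phi,\mathcal S^{2,d}(X)\big)^2.$$

**Example.** The map
$$\begin{pmatrix}\mathsf c_1&\mathsf s_1&\mathsf c_3&\mathsf s_3\\ \mathsf c_2&\mathsf s_2&-\mathsf c_4&-\mathsf s_4\end{pmatrix}$$
is an exact tour. Both rows have squared length $4$, and their inner product is $2\cos2\pi t-2\cos2\pi t=0$. This is the simplest exchange of frequencies between neighboring columns.

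Throughout the proofs we write
$$Q=\delta^2d^2,\qquad\gamma_k=\min\{\lambda_k,k^2\lambda_d/d\},\qquad\Gamma=\sum_{Q<k\le d}\gamma_k.$$

## 4 Lower bounds for the MQV

This section proves Proposition 4 and the lower bounds in Theorems 1 and 2. For admissible $\Phi$ and $n\ge1$, set
$$p_{kn}=\sum_{j=1}^m|\hat\phi_{jk}(n)|^2,\qquad P_s(n)=\sum_{k\le s}p_{kn}.$$
Parseval's identity gives $\sum_np_{kn}=m/2$, and Bessel's inequality gives $P_d(n)\le1$.

Let $\Phi^\circ$ be the matrix filled column by column with $\mathsf c_1,\mathsf s_1,\mathsf c_2,\mathsf s_2,\dots$, and define $p^\circ_{kn}$ and $P_s^\circ$ accordingly. Put $\theta_s=(ms+1)/2$ for every integer $s\ge0$. Then $P_s^\circ(n)=1$ for $n<\theta_s$ and $P_s^\circ(n)=0$ for $n>\theta_s$. Define
$$E_s=\sum_{n\ge1}n^2\big(P_s(n)-P_s^\circ(n)\big),\qquad\Delta=\sum_{s=1}^d\mu_sE_s.$$
The first lemma is the summation by parts argument of [8] with its remainder retained.

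**Lemma 5.** *For $1\le s\le d$,*
$$E_s=\sum_{1\le n<\theta_s}(\theta_s^2-n^2)(1-P_s(n))+\sum_{n>\theta_s}(n^2-\theta_s^2)P_s(n)\ge0.\tag{1}$$
*Moreover, $\operatorname{MQV}(\Phi;X)=V_\infty(X)+8\pi^2\Delta$ and $V_\infty(X)\asymp\sum_kk^2\lambda_k\asymp\sum_ss^3\mu_s$.*

*Proof.* The sequences $P_s$ and $P_s^\circ$ have the same sum, so we may replace $n^2$ by $n^2-\theta_s^2$ in $E_s$. This gives (1). By Parseval's identity and summation by parts,
$$\operatorname{MQV}(\Phi;X)=8\pi^2\sum_k\lambda_k\sum_nn^2p_{kn}=8\pi^2\sum_s\mu_s\sum_nn^2P_s(n).$$
Hence $\Phi^\circ$ is a minimizer, and the remaining claims follow. ∎

Proposition 4 is an analogue of the curvature lemma of Vu and Lei [9, Lemma 4.2].

*Proof of Proposition 4.* Put $\ell_s=\sum_{n>s}P_s(n)=\sum_{n\le s}(1-P_s(n))$, with $\ell_0=0$. By (1), $E_s\ge(2s+1)\ell_s$.

Let $I=(s',s]$ be a maximal interval on which $\lambda_k$ is constant. Form the square matrix of inner products between the entries of the columns in $I$ and the functions $\mathsf c_n,\mathsf s_n$, $n\in I$. Its singular values $\sigma_i$ lie in $[0,1]$. Its orthogonal polar factor gives an orthonormal basis of $\operatorname{span}\{\mathsf c_n,\mathsf s_n:n\in I\}$ whose squared distance from those entries is
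$$2\sum_i(1-\sigma_i)\le2\sum_i(1-\sigma_i^2)=4\sum_{k\in I}\sum_{n\notin I}p_{kn}\le4(\ell_{s'}+\ell_s).$$
Summing over $I$ bounds the squared distance to $\mathcal S^{2,d}(X)$ by $8\sum_{\mu_s>0}\ell_s$. Lemma 5 completes the proof. ∎

For the next two lemmas, assume that $X$ is $(\alpha,\beta)$-regular. Then
$$s\mu_s\gtrsim\lambda_s,\qquad\text{and}\qquad\lambda_j\asymp\lambda_k,\ \ \gamma_j\asymp\gamma_k\ \text{ whenever }j\asymp k.\tag{2}$$
The first bound follows from $\lambda_{s+1}\le(s/(s+1))^\alpha\lambda_s$.

For $a,b\in\mathbb Z$, put $M_{ab}=\hat\Phi(a)\hat\Phi(b)^T$. Call $(a,b)$ *separated* if $1\le|a|<\theta_s<b$ for some integer $s\ge1$, possibly larger than $d$.

**Lemma 6.** *We have*
$$\sum_{(a,b)\ \mathrm{separated}}\lambda_{\min(b,d)}\big[(b-|a|)^2+(b-\theta_d)_+^2\big]\|M_{ab}\|^2\lesssim\Delta.$$

*Proof.* Fix $s\le d$ and write $M_{ab}=M'_{ab}+M''_{ab}$, where the two terms come from the columns $k\le s$ and $k>s$. The $(i,j)$ entry of $M'_{ab}$ is the $a$th Fourier coefficient of $\sum_{k\le s}\hat\phi_{jk}(b)\phi_{ik}$. Orthonormality, and the same argument for $M''$, give
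$$\sum_{a\in\mathbb Z}\|M'_{ab}\|^2=mP_s(b)\quad(b\ge1),\qquad\sum_{b\in\mathbb Z}\|M''_{ab}\|^2\le m\big(1-P_s(|a|)\big)\quad(a\ne0).$$
Let $w_s(a,b)=\min(\theta_s-|a|,b-\theta_s)_+$, and sum from now on over $a\ne0$ and $b\ge1$. Since $|n^2-\theta_s^2|\ge s|n-\theta_s|$, identity (1) yields
$$s\sum_{a,b}w_s(a,b)\|M_{ab}\|^2\le4mE_s.$$
For $s=d$ we have $M''=0$, so (1) also yields
$$\sum_{a,b}(b-\theta_d)_+^2\|M_{ab}\|^2\le mE_d.$$
Multiply the first inequality by $\mu_s$ for $s<d$, multiply the second by $\mu_d=\lambda_d$, and add. Since $b>\theta_s$ implies $b>s$, we obtain from (2)
$$\sum_{a,b}\lambda_{\min(b,d)}\Big[\sum_{s<d}w_s(a,b)+(b-\theta_d)_+^2\Big]\|M_{ab}\|^2\lesssim\Delta.$$

The $\theta_s$ lie in $\frac12\mathbb Z$ and have spacing $m/2\ge1$. Therefore $\sum_{s\ge d}w_s(a,b)\le3(b-\theta_d)_+^2$, and we may extend the inner sum to all $s\ge1$.

It remains to check that $\sum_{s\ge1}w_s(a,b)\gtrsim(b-|a|)^2$ for separated pairs. If $b-|a|\ge2m$, this follows by counting the $\theta_s$ in the middle half of $[|a|,b]$. Otherwise it holds because some term is at least $1/2$. ∎

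Let $G=\Phi\Phi^T$ and $\mathcal I=\{1\le s\le d:ms\text{ is even}\}$. For $s\in\mathcal I$, put $\xi_s=\|\hat G(ms)\|$. The next lemma bounds the cost of making these Fourier coefficients small.

**Lemma 7.** *We have $\sum_{s\in\mathcal I}\gamma_s(1-\xi_s)_+^2\lesssim\Delta$.*

*Proof.* For $s\in\mathcal I$, set $n=ms/2$, $q_s=1-p_{sn}\in[0,1]$, and $O_s=\sum_{b>n}\|M_{2n-b,b}\|$. We have
$$\hat G(2n)=M_{nn}+\sum_{b>n}\big(M_{2n-b,b}+M_{2n-b,b}^T\big).$$
Column $k$ contributes a matrix of norm exactly $p_{kn}$ to $M_{nn}$, and $\sum_{k\ne s}p_{kn}\le q_s$. Consequently,
$$\xi_s\ge1-2q_s-2O_s.\tag{3}$$

Now $q_s=(1-P_s(n))+P_{s-1}(n)$, while $\theta_{s-1}\le n-\frac12$ and $\theta_s=n+\frac12$. Thus (1) gives $q_s\lesssim(E_s+E_{s-1})/s$, where $E_0=0$. By (2),
$$\sum_{s\in\mathcal I}\gamma_sq_s^2\le\sum_{s\in\mathcal I}\lambda_sq_s\lesssim\Delta.\tag{4}$$

In $O_s$, the term $b=2n$ vanishes because $\Phi$ has mean zero. Every other pair $(a,b)=(2n-b,b)$ is separated:

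- If $n<b<2n$, then $\theta_s$ separates the pair. Its weight in Lemma 6 is $\gtrsim\lambda_s(b-n)^2$.
- If $b>2n$, then $b-|a|=ms$ exceeds the spacing $m/2$. The weight is at least $\lambda_d\big(s^2+(b-\theta_d)_+^2\big)$.

The reciprocals of these weights therefore have sum
$$\lesssim\frac1{\lambda_s}+\frac1{\lambda_d}\sum_{b\ge1}\frac1{s^2+(b-\theta_d)_+^2}\lesssim\frac1{\lambda_s}+\frac d{\lambda_ds^2}\lesssim\frac1{\gamma_s}.$$
By Cauchy–Schwarz, $\gamma_sO_s^2$ is at most a constant times the part of the sum in Lemma 6 with $a+b=ms$. These parts are disjoint for different $s$, so $\sum_s\gamma_sO_s^2\lesssim\Delta$. Combine this with (3) and (4). ∎

*Proof of the lower bound in Theorem 2.* Let $\Phi$ have defect at most $\delta$, and put $\rho=\kappa/\kappa_m<1$. Parseval's identity gives
$$2\sum_{s\in\mathcal I}\xi_s^2\le\int_0^1\|G-dI_m\|^2\,dt\le mQ\le2\rho^2|\mathcal I|.$$
The last step uses $|\mathcal I|=d$ for $m=2$ and $|\mathcal I|\ge d/3$ in general.

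Hence at most $mQ/(2\rho)\le\rho|\mathcal I|$ indices satisfy $\xi_s^2>\rho$. List the other indices of $\mathcal I$ as $g_1<g_2<\cdots$. There are at least $\tau d$ of them, where $\tau=(1-\rho)/3$, and
$$j\le g_j\le2j+mQ/\rho.$$
For $Q<k\le d$, it follows that $g_{\lceil\tau k\rceil}\asymp k$. The map $k\mapsto\lceil\tau k\rceil$ has fibers of bounded size. Thus (2) and Lemma 7 give $\Gamma\lesssim\sum_j\gamma_{g_j}\lesssim\Delta$. Apply Lemma 5. ∎

We will use the following observation twice. If $Q\le\kappa^2d$ and $\max(Q,1)\le y\le d$, then
$$\big(\max(Q,y/2),\ \min(2y,d)\big]\ \text{ contains }\gtrsim y\text{ integers.}\tag{5}$$
Indeed, this interval has length at least $\min(\frac12,1-\kappa^2)y$ and contains $\min(\lfloor2y\rfloor,d)$.

*Proof of the lower bound in Theorem 1(a).* Set $y=\max(d^{4/5},Q)$ and choose $X$ with
$$\lambda_k=\min\Big\{\frac1{yk^2},\frac y{k^4}\Big\}+\frac1{dk^2}.$$
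This dataset is $(2,4)$-regular, and $\sum_kk^2\lambda_k\le3$, so $V_\infty(X)\lesssim1$. For $k$ in the interval (5), we have $\lambda_k\gtrsim y^{-3}$ and $k^2\lambda_d/d\gtrsim y^2/d^4\ge y^{-3}$. Hence
$$\Gamma\gtrsim y^{-2}=\min\{d^{-8/5},(\delta d)^{-4}\}.$$
The lower bound in Theorem 2 finishes the proof. ∎

### 4.1 Discussion

The defect entered only through $\int\|G-dI_m\|^2$. The lower bounds therefore persist when the tour error is measured in mean square over time.

## 5 Exact tours with nearly minimal MQV

This section proves the upper bounds. Suppose $0\le b<b'$ are integers with $mb$ and $mb'$ even. A *block on $(b,b']$* is a matrix function with $m$ rows and columns indexed by $b<k\le b'$, whose entries form an orthonormal basis of
$$\operatorname{span}\{\mathsf c_n,\mathsf s_n:mb/2<n\le mb'/2\}.$$
Blocks on consecutive intervals concatenate to an admissible map, and their Gram matrices $\Psi\Psi^T$ add. Left multiplication by a constant orthogonal matrix preserves blocks and the numbers $p_{kn}$.

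Write $D_k=\sum_nn^2(p_{kn}-p_{kn}^\circ)$, so that $E_s=\sum_{k\le s}D_k$. The $D_k$ sum to zero over any block. Replacing $n^2$ by $n^2-\theta_k^2$ shows that
$$|D_k|\lesssim b'\Big(1+\sum_n|n-\theta_k|\,p_{kn}\Big)\tag{6}$$
whenever $k\le b'$ and column $k$ has degree $\lesssim b'$.

We begin with the columns that will remain optimally smooth.

**Lemma 8.** *For every $K\ge1$ there is an admissible $m\times K$ map $\Lambda$ with $p_{kn}=p^\circ_{kn}$ such that $F=\Lambda\Lambda^T-KI_m$ satisfies*
$$\hat F(0)=0,\qquad\sup_h\|\hat F(h)\|\lesssim1,\qquad\max_t\|F(t)\|\lesssim\sqrt K.$$
*If $mK$ is even, then $\Lambda$ is a block on $(0,K]$, and $F$ is traceless of degree at most $mK$.*

*Proof.* For $|z|=1$, fill an $m\times2$ matrix $\Lambda_0(z,t)$ column by column with
$$\sqrt2\operatorname{Re}(ze_1),\ \sqrt2\operatorname{Im}(ze_1),\ \dots,\ \sqrt2\operatorname{Re}(ze_m),\ \sqrt2\operatorname{Im}(ze_m).$$
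Then $\Lambda_0\Lambda_0^T=A(t)+\operatorname{Re}(z^2B(t))$ for fixed trigonometric polynomials $A$ and $B$. The diagonal entries of $A$ equal $2$.

Let $\Sigma_0,\Sigma_1,\dots$ run periodically through the $2^m$ diagonal sign matrices. Choose $\zeta_j$ with $\zeta_j^2=r_{\lfloor j/2^m\rfloor}$, a Rudin–Shapiro sign. Concatenate the matrices $\Sigma_j\Lambda_0(\zeta_je_{mj}(t),t)$ for $j\ge0$, and let $\Lambda$ consist of the first $K$ columns. This map is admissible and has $p_{kn}=p_{kn}^\circ$.

Over a full period, the matrices $\Sigma_jA\Sigma_j$ sum to $2^{m+1}I_m$. Therefore
$$F=\operatorname{Re}\Big(B_1\sum_{0\le u<\lfloor K/2^{m+1}\rfloor}r_u\,e_{2^{m+1}mu}\Big)+F_1.$$
Here $B_1$ is a trigonometric polynomial depending only on $m$. The term $F_1$ comes from fewer than $2^{m+1}$ columns and is uniformly bounded. Both estimates follow.

Orthonormality gives $\hat F(0)=0$. If $mK$ is even, the entries come in complete real and imaginary pairs. Then $\Lambda$ is a block, and the squares of its entries sum to $mK$. ∎

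The next lemma handles bounded dimensions and parity.

**Lemma 9.** *For integers $d>2m$ and $b\ge0$, there is an exact $m\times d$ tour whose positive frequencies lie in $(b,b+(2m+1)d]$.*

*Proof.* For $1\le j\le m$, let $v_j$ be the row vector $(e^{2\pi\mathrm ijk/d})_{k=1}^d$. Since $d>2m$, we have $v_jv_l^T=0$ and $v_jv_l^*=d\,\mathbf 1_{j=l}$. Let $R(t)$ be block diagonal, with plane rotations through the angles $2\pi nt$ for $1\le n\le\lfloor d/2\rfloor$, and a final entry $1$ if $d$ is odd. Take row $j$ of $\Phi$ to be
$$\sqrt2\operatorname{Re}(e_{b+2jd}\,v_j)\,R.$$
The relations among the $v_j$ give $\Phi\Phi^T=dI_m$.

The positive frequencies of row $j$ lie within $d/2$ of $b+2jd$. Thus the entries have mean zero, and entries from different rows are orthogonal. The $L^2$ Gram matrix of the entries of row $j$ is $\int_0^1R^T\operatorname{Re}(v_j^*v_j)R\,dt$. This average kills the off-diagonal blocks and replaces each diagonal block by the scalar matrix of the same trace. Since $\operatorname{Re}(v_j^*v_j)$ is symmetric with unit diagonal, the result is $I_d$. ∎

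The main step is a block with a prescribed Gram matrix. Put
$$Z=\operatorname{diag}(1,-1,0,\dots,0)\in\mathbb R^{m\times m},\qquad W=m2^{m+3}.$$

**Lemma 10.** *Let $L\ge1$ and $0\le H\le L/5$ be integers. Let $f$ be a real trigonometric polynomial of mean zero and degree at most $H$, with all $|\hat f(h)|\le1$. Suppose $b\ge0$, $mb$ is even, and $b'=b+WL$. Then there is a block $\Psi$ on $(b,b']$ such that*
$$\Psi\Psi^T=WL\,I_m+fZ,\qquad\sum_{b<k\le s}D_k\lesssim b'\Big(1+\frac{H^3}{L^2}\Big)\quad(b<s\le b').$$

*Proof.* We encode $f$ in a small banded matrix and use it to rotate the Fourier basis. We then combine several copies so that all nonlinear terms cancel.

*Step 1: a banded matrix.* Let $\epsilon_j$ be the Thue–Morse sign, that is, $-1$ raised to the binary digit sum of $j$. For $1\le h\le H$, let $N_h$ count the indices $0\le j<2mL-h$ with $\epsilon_j\ne\epsilon_{j+h}$.

Write $h=2^ah'$ with $h'$ odd. For every $u\ge0$ we have $\epsilon_{4u+1}=\epsilon_{4u+2}$ and $\epsilon_{4u+1+h'}=-\epsilon_{4u+2+h'}$. So one of $j=4u+1,4u+2$ has $\epsilon_j\ne\epsilon_{j+h'}$. Also $\epsilon_{2^aj+v}=\epsilon_j\epsilon_v$ for $0\le v<2^a$. Each interval $[2^{a+2}u,2^{a+2}(u+1))$ therefore contains at least $2^a$ indices with $\epsilon_j\ne\epsilon_{j+h}$, and
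$$N_h\ge(2mL-5h)/4\ge L/2.$$

Define a Hermitian matrix $T$, indexed by $0\le i,j<2mL$, by
$$T_{j+h,j}=\overline{T_{j,j+h}}=\frac{\hat f(h)}{2^{m+2}N_h}\qquad(1\le h\le H,\ \epsilon_j\ne\epsilon_{j+h}),$$
with all other entries zero. With $J=\operatorname{diag}(\epsilon_j)$, we have
$$JT=-TJ,\qquad\sum_{i,j}T_{ij}e_{i-j}=2^{-m-2}f.\tag{7}$$
The entries of $T$ have modulus at most $1/(2L)$. Its absolute row sums, and hence its operator norm, are at most $H/L\le1/5$.

*Step 2: two rotations.* Set
$$S_0=\tfrac12\big(\sqrt{I+T}+\sqrt{I-T}\big),\qquad S_1=\tfrac12\big(\sqrt{I+T}-\sqrt{I-T}\big).$$
These commuting Hermitian matrices satisfy $S_0^2+S_1^2=I$ and $2S_0S_1=T$. The matrix $J$ commutes with $S_0$ and anticommutes with $S_1$. For $\eta=\pm1$, the matrix $U_\eta=S_0+\eta S_1J$ is therefore unitary, and
$$U_\eta^*=JU_\eta J,\qquad U_\eta(\eta J)U_\eta^*=\eta(S_0^2-S_1^2)J+T.\tag{8}$$
This is a direct rotation in the sense of Davis and Kahan [3]. The first identity shows that $|(U_\eta)_{ij}|$ is symmetric in $i$ and $j$.

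If $H=0$, then $U_\eta=I$. Otherwise expand $U_\eta=\sum_{p\ge0}\binom{1/2}pT^p(\eta J)^p$. For $p\ge1$, the entries of $T^p$ have modulus at most $5^{1-p}/(2L)$ and vanish when $|i-j|>pH$. Hence
$$|(U_\eta)_{ij}|\le\frac2L\,5^{-|i-j|/H}\qquad(i\ne j).\tag{9}$$

*Step 3: the block.* Divide $(b,b']$ into $2m\cdot2^m$ strips of $4L$ columns. Label them by the triples $(\eta,r,\Sigma)$, where $\eta=\pm1$, $r\in\mathbb Z/m\mathbb Z$, and $\Sigma$ is an $m\times m$ diagonal sign matrix. On the strip $(b_0,b_0+4L]$ with label $(\eta,r,\Sigma)$, put
$$n_i=\frac{mb_0}2+1+i,\qquad\psi_j=\sum_i(U_\eta)_{ij}e_{n_i}\qquad(0\le i,j<2mL).$$
Split the indices $j$ into $L$ consecutive groups of size $2m$. Since $\epsilon_{2u+1}=-\epsilon_{2u}$, each group has $m$ indices with $\eta\epsilon_j=1$ and $m$ with $\eta\epsilon_j=-1$. Call the corresponding functions $x_1,\dots,x_m$ and $y_1,\dots,y_m$, in increasing order of $j$, and read their subscripts modulo $m$. Form the $m\times2$ matrix
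$$Y=\begin{pmatrix}x_{r+1}&x_{r+2}\\ y_{r+1}&y_{r+2}\\ x_{r+3}&y_{r+3}\\ \vdots&\vdots\\ x_{r+m}&y_{r+m}\end{pmatrix},$$
which has only its first two rows when $m=2$. Each group, in order, supplies the four columns $\sqrt2\,\Sigma(\operatorname{Re}Y\ \ \operatorname{Im}Y)$.

The $\psi_j$ are orthonormal, have only positive frequencies, and each appear once. So every strip is a block. Let $\Psi$ be the concatenation of the strips.

*Step 4: the Gram matrix.* A group contributes $2\Sigma\operatorname{Re}(YY^*)\Sigma$ to $\Psi\Psi^T$. This does not depend on $b_0$, because changing $b_0$ multiplies every $\psi_j$ by the same unimodular function. Summing over $\Sigma$ therefore removes the off-diagonal entries.

For fixed $\eta$, let $A_\pm$ be the sum of $|\psi_j|^2$ over all $j$ with $\eta\epsilon_j=\pm1$. Summing also over $r$ and over the groups gives
$$2^{m+1}\operatorname{diag}(2A_+,\,2A_-,\,A_++A_-,\dots,A_++A_-)=2^{m+1}\big[(A_++A_-)I_m+(A_+-A_-)Z\big].$$
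Unitarity gives $A_++A_-=2mL$, while
$$A_+-A_-=\sum_{i,j}\big(U_\eta(\eta J)U_\eta^*\big)_{ij}\,e_{i-j}.$$
When we add the two values of $\eta$, the terms $\eta(S_0^2-S_1^2)J$ in (8) cancel. By (7), the total is $WL\,I_m+fZ$.

*Step 5: the energy.* Complete strips contribute zero to $\sum D_k$. Within a strip, write $U=U_\eta$, consider the first $l$ groups, and put $q=2ml$. Their contribution is
$$\sum_{j<q}\sum_i|U_{ij}|^2(n_i^2-n_j^2)=\sum_{j<q\le i}|U_{ij}|^2(n_i^2-n_j^2),$$
because the terms with $i,j<q$ cancel by symmetry. This vanishes if $H=0$. Otherwise, at most $h$ pairs in the last sum have $i-j=h$, and each has $n_i^2-n_j^2\lesssim b'h$. By (9), the sum is
$$\lesssim\frac{b'}{L^2}\sum_{h\ge1}h^2\,25^{-h/H}\lesssim\frac{b'H^3}{L^2}.$$

At most three columns of an incomplete group remain. If $\psi_j$ appears in column $k$, then $|n_j-\theta_k|\lesssim1$. So (9) gives $\sum_n|n-\theta_k|p_{kn}\lesssim1+H^2/L^2\lesssim1$. By (6), each remaining column contributes $O(b')$. ∎

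We now assemble these pieces.

**Lemma 11.** *There is $c=c(m)\in(0,1)$ such that, for $d>2m$ and $1\le y\le d$, there are admissible $m\times d$ trigonometric polynomials $\Phi_y$ and $\widetilde\Phi_y$ with the following properties.*

1. *$\Phi_y$ is an exact tour, and $E_s\lesssim s\,\mathbf 1_{s>cy}+(y^3/d)\,\mathbf 1_{s>d/4}$ for all $s\le d$.*
2. *$\widetilde\Phi_y$ has defect at most $\sqrt y/d$, and $E_s\lesssim s\,\mathbf 1_{s>cy}$ for all $s\le d$.*

*Proof.* It suffices to treat $d\ge d_0(m)$. For smaller $d$, use Lemma 9 with $b=0$ for both maps, and decrease $c$ at the end so that $cd_0<1$.

Put $d'=d$ if $md$ is even, and $d'=d-(2m+1)$ otherwise. Then $md'$ is even, and we may assume $d'\ge d/2$. Choose $K\equiv d'\pmod W$ with $cy\le K<cy+W$. Then $mK$ is even. Place the block $\Lambda$ of Lemma 8 on $(0,K]$.

The orthogonal conjugates of $Z$ span the traceless symmetric matrices. Expanding $-F$ in a fixed basis of such conjugates, and repeating terms to reduce the coefficients, we obtain
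$$-F=\sum_{u=1}^\nu f_u\,R_uZR_u^T.$$
Here $\nu$ depends only on $m$, and the $R_u$ are constant orthogonal matrices. Each $f_u$ satisfies the conditions on $f$ in Lemma 10 with $H=mK$.

Let $L=\lfloor d'/(2\nu W)\rfloor$. For $c$ small and $d_0$ large, we have $5mK\le L$. Fill the last $\nu WL$ columns of $(0,d']$ with the $\nu$ blocks that Lemma 10 gives for the $f_u$, multiplied on the left by the $R_u$. These columns have indices greater than $d'/2\ge d/4$. The number of columns between $\Lambda$ and these blocks is a nonnegative multiple of $W$. Fill them with blocks from Lemma 10 with $L=1$, $H=0$ and $f=0$. The Gram matrices sum to $d'I_m$.

If $d'<d$, append the tour of Lemma 9 with $2m+1$ columns and $b=md'/2$. Its frequencies exceed all earlier ones, and (6) gives $|D_k|\lesssim d$ for its columns. The result is an exact tour $\Phi_y$.

We have $E_s=0$ for $s\le K$. On the blocks with $L=1$ and on the appended columns, $E_s\lesssim s$. On the $\nu$ correcting blocks, $E_s\lesssim d+K^3/d\lesssim s+y^3/d$. This proves property 1.

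For $\widetilde\Phi_y$, fill all of $(K,d']$ with blocks having $L=1$ and $f=0$, and append the same final columns if needed. Then $E_s\lesssim s\,\mathbf 1_{s>K}$, and the Gram matrix is $dI_m+F$. By Lemma 8, the defect is at most $C\sqrt{cy+W}/d$ with $C=C(m)$. This is at most $\sqrt y/d$ if $c\le1/(2C^2)$ and $y\ge2C^2W$. For smaller $y$, take $\widetilde\Phi_y=\Phi_y$, since then $y^3/d\lesssim1$. ∎

*Proof of the upper bound in Theorem 1(a).* Put $y=\max(d^{4/5},Q)$. If $Q\ge d^{4/5}$, use $\widetilde\Phi_y$, whose defect is at most $\sqrt Q/d=\delta$. Otherwise use $\Phi_y$, and note that $y^3/d^4=y^{-2}$. In both cases $E_s\lesssim y^{-2}s^3$ for every $s$. Lemma 5 gives $\Delta\lesssim y^{-2}V_\infty(X)$ for every $X$. ∎

*Proof of Theorem 1(b).* Lemma 8 with $K=d$ gives a minimizer with defect $O(d^{-1/2})$. For $m=2$ and unimodular $\zeta_k$, the columns $\sqrt2\big(\operatorname{Re}(\zeta_ke_k),\operatorname{Im}(\zeta_ke_k)\big)^T$ form a minimizer with defect $d^{-1}\|\sum_k\zeta_k^2e_{2k}\|_\infty$. Choose $\zeta_k^2=a_{d,k}$ from Kahane's theorem. ∎

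*Proof of the upper bound in Theorem 2.* Let $k_0$ be the least index with $\lambda_{k_0}\le k_0^2\lambda_d/d$. Then $2\le k_0\le d$, and $\gamma_k=\lambda_k$ for $k\ge k_0$. Minimality and (2) give $\lambda_{k_0}\asymp k_0^2\lambda_d/d$.

Put $y=\max(k_0,Q)$. Use $\widetilde\Phi_y$ if $Q\ge k_0$, and $\Phi_y$ otherwise. With $s_0=\lfloor cy\rfloor+1\asymp y$, summation by parts gives
$$\sum_{s>cy}s\mu_s=s_0\lambda_{s_0}+\sum_{k>s_0}\lambda_k\lesssim y\lambda_{\lceil y\rceil}+\sum_{k>y}\lambda_k.$$
When $\Phi_y$ is used, we have $y=k_0$, and the additional term satisfies
$$\frac{y^3}d\sum_{s>d/4}\mu_s\lesssim\frac{y^3\lambda_d}d\lesssim y\lambda_{\lceil y\rceil}.$$
Finally, $\sum_{k>y}\lambda_k\le\Gamma$, and (2) and (5) give $y\lambda_{\lceil y\rceil}=y\gamma_{\lceil y\rceil}\lesssim\Gamma$. Hence $\Delta\lesssim\Gamma$. ∎

### 5.1 Discussion

For $m=2$ and large $d$, the tour $\Phi_y$ is a block on $(0,d]$. It therefore uses only the frequencies $1,\dots,d$ and belongs to $\mathcal S^{2,d}(I_d)$, the set from which [8, Theorem 2] selects an approximate tour. In particular, exact tours cost nothing for whitened data in high dimension. This also shows that Theorem 2 cannot be extended to $\alpha=0$.

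## 6 Conclusions

**Sharp constants.** Our results determine orders of growth. The constants in the construction are large, and we have not optimized it for small $d$. We do not know whether the worst-case relative loss for exact tours, multiplied by $d^{8/5}$, converges. For $m\ge3$, the defect at which the loss vanishes is determined only up to a constant factor.

**Irregular spectra.** The upper bound in Theorem 1 applies to every dataset, but the formula in Theorem 2 requires regular decay. A corresponding formula for clustered or exponentially decaying spectra remains open.
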